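\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gph}{\operatorname{gph}}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\def\lsc{lower semicontinuous}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Smooth Variational Principles and Differentiability\\ without Lipschitz Bumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that if a Banach space has a continuous G\^ateaux differentiable bump function (equivalently, a G\^ateaux differentiable gauge-type function), then it satisfies a smooth variational principle, it is weak Asplund, its dual ball is weak$^*$ fragmentable, and every locally Lipschitz function on it is G\^ateaux differentiable on a dense set.
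The theorems of Borwein--Preiss, Deville--Godefroy--Zizler, Preiss--Phelps--Namioka, Fosgerau and Preiss which give these conclusions require a smooth norm or a Lipschitz smooth bump.
Continuity cannot simply be omitted: we show that every Banach space has a G\^ateaux differentiable bump.
The main tool is an infinite infimal convolution, which takes the place of the Borwein--Preiss series and makes the Ekeland principle produce exact subgradients.
\end{abstract}

\begin{keyword}
smooth variational principle \sep gauge-type function \sep bump function \sep weak Asplund space \sep G\^ateaux differentiability \sep metric regularity
\end{keyword}
\maketitle

\section{Introduction}

The \emph{Ekeland variational principle} \cite{Eke74} creates a minimum by adding to a function a small multiple of a distance.
This perturbation has a kink at the minimizer, so the resulting optimality conditions contain an error term.
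Borwein and Preiss \cite{BorPre87} removed the error in spaces with a smooth norm by perturbing with a series of powers of the norm.
Deville, Godefroy and Zizler \cite{DGZ93} then replaced the norm by a \emph{bump}, that is, a nonzero real function with bounded support.
The G\^ateaux case of their theorem reads as follows.

\begin{thm}[Deville--Godefroy--Zizler variational principle]\label{DGZ}
Let $X$ be a Banach space with a Lipschitz G\^ateaux differentiable bump, and let $f:X\to\R\cup\{+\infty\}$ be proper, \lsc\ and bounded below.
For every $\epsilon>0$, there is a G\^ateaux differentiable function $g$ with $\sup_X|g|\le\epsilon$ and $\sup_X\|g'\|\le\epsilon$ such that $f+g$ attains a strong minimum.
\end{thm}

In another direction, Li and Shi \cite{LiShi00} allowed perturbations $\sum_i\de_i\rho(\cdot,x_i)$ built from a \emph{gauge-type function}: a continuous function $\rho\ge0$ on $X\times X$ which vanishes on the diagonal and is such that $\rho(y_n,z_n)\to0$ implies $\|y_n-z_n\|\to0$; see also \cite[Theorem~2.5.2]{BorZhu05}.
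Kruger, Plubtieng and Seangwattana \cite{KPS16} refined this principle, and proposed to derive from it subdifferential conditions and a ``smooth'' regularity theory.

Gauge-type functions need not be Lipschitz, and this raises a basic question.
\emph{Does a differentiable gauge-type function yield a smooth variational principle?}
The series gives no answer.
Each weight $\de_i$ is fixed before the minimizer is known, and without a bound on the derivative of $\rho$ nothing justifies termwise differentiation.
Nor can one appeal to the version of the principle with finite sums; see Remark~\ref{R1}.2.

The same obstacle is present in the two main differentiability theorems for smooth spaces, whose proofs also add up infinitely many perturbations.
Preiss, Phelps and Namioka \cite{PPN90} proved that a space with a G\^ateaux smooth norm is \emph{weak Asplund}, i.e., its continuous convex functions are G\^ateaux differentiable on residual sets.
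Ribarska \cite{Rib92} showed that its dual is weak$^*$ fragmentable.
Fosgerau \cite{Fos92}, Li and Shi \cite{LiShi94} and Kortezov \cite{Kor98} extended these results to spaces with a \emph{Lipschitz} smooth bump.
Preiss \cite{Pre90} proved that Lipschitz functions are densely differentiable on spaces with a smooth norm and on Asplund spaces.

For Fr\'echet derivatives there is a way around the obstacle.
A space with a Fr\'echet differentiable bump is Asplund \cite{EkeLeb76} (see also \cite{Ive01}), and then separable reduction is available \cite{Fab89}.
A smooth variational principle for such bumps is due to Fabian, H\'ajek and Vanderwerff \cite{FHV96}.
For G\^ateaux derivatives this route is closed, because all separable spaces have G\^ateaux smooth norms.
To the best of our knowledge, it has not been known whether a continuous G\^ateaux differentiable bump forces every continuous convex function to have even one point of differentiability.

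We answer these questions.
Let $X$ be a Banach space with a continuous G\^ateaux differentiable bump.

1) $X$ satisfies a smooth variational principle (Theorem~\ref{main}).
The hypothesis is also necessary, and it is equivalent to the existence of a G\^ateaux differentiable gauge-type function (Corollary~\ref{char}).

2) $X$ is weak Asplund, and its dual ball is weak$^*$ fragmentable (Theorem~\ref{convex}).

3) Every locally Lipschitz function on $X$ is G\^ateaux differentiable on a dense set, and its derivatives satisfy the mean value inequality (Theorem~\ref{lip}).

4) The fuzzy sum rule and the dual criteria for error bounds and metric regularity hold with the Dini--Hadamard subdifferential (Section~\ref{S5}).

5) For 2)--4), it is enough to have an upper semicontinuous nonnegative bump which is differentiable along every line.
Some continuity is indispensable, since \emph{every} Banach space has a G\^ateaux differentiable bump (Proposition~\ref{sharp}).
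\medskip

All the positive results come from one device.
Instead of adding infinitely many smooth functions of the same variable, we split the variable into infinitely many summands and penalize each of them separately.
The Ekeland principle can then be applied with the error $2^{-k}$ in the $k$th summand.
Any one summand can absorb a small increment of the variable, so all these errors are available at the same point, and their infimum is zero.

Section~\ref{S2} contains the device and the variational principle.
Convex and Lipschitz functions are treated in Section~\ref{S3}.
Section~\ref{S4} discusses the hypotheses, and Section~\ref{S5} gives the regularity criteria.

Throughout, $X$ is a real Banach space with closed unit ball $\B$, $\N=\{1,2,\ldots\}$ and $a_+=\max\{a,0\}$.
A minimum is \emph{strong} if all minimizing sequences converge to the minimizer.
We use the Ekeland principle in the following form: if $F$ is \lsc\ and bounded below on a complete metric space $(Z,d)$ and $F(z_0)<\infty$, then there is a $\bar z\in Z$ such that
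\[
F(\bar z)+d(\bar z,z_0)\le F(z_0),\qquad
F(z)+d(z,\bar z)>F(\bar z)\quad\mbox{for all}\quad z\ne\bar z.
\]

\section{Smooth Variational Principle without Lipschitz Continuity}\label{S2}

As in \cite{BorPre87}, we treat all the usual derivatives together.
Fix a \emph{bornology} $\beta$, by which we mean a family of nonempty bounded symmetric sets covering $X$.
The finite symmetric sets give the G\^ateaux case, and all the bounded symmetric sets give the Fr\'echet case.
The notation
\begin{equation}\label{dd}
f'(x;h):=\lim_{t\to0}\frac{f(x+th)-f(x)}{t}
\end{equation}
always refers to a finite \emph{two-sided} limit.
A function $f$ is \emph{$\beta$-differentiable} at $x$ if this limit exists uniformly in $h\in S$ for every $S\in\beta$, and $f'(x):=f'(x;\cdot)$ belongs to $X^*$.
We write $x^*\in\partial_\beta f(x)$ if $x^*\in X^*$, $f(x)$ is finite and
\[
\liminf_{t\downarrow0,\ z\to0}\ \inf_{h\in S}
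\left(\frac{f(x+th+tz)-f(x)}{t}-\ip{x^*}{h}\right)\ge0
\quad\mbox{for all}\quad S\in\beta.
\]
In the two cases above, this defines the Dini--Hadamard and the Fr\'echet subdifferential, respectively.

\begin{defn}\label{barrier}
A \emph{$\beta$-smooth barrier} is a \lsc\ function $\phi:X\to[0,+\infty]$ such that
\begin{enumerate}
\item $\phi(0)=0$ and $\phi=+\infty$ outside $\B$;
\item if $\phi(x)<\infty$, then the limit $\phi'(x;h)$ exists uniformly in $h\in S$ for every $S\in\beta$.
\end{enumerate}
\end{defn}

We do not require $\phi'(x;\cdot)$ to be linear or continuous.
If $b$ is a continuous $\beta$-differentiable bump, we can arrange that $b(0)=1$ and $b=0$ outside $\B$.
Then
\begin{equation}\label{bb}
\phi(x):=\begin{cases}
\bigl((1/b(x)-1)_+\bigr)^2&\mbox{if }b(x)>0,\\
+\infty&\mbox{otherwise}
\end{cases}
\end{equation}
is a $\beta$-smooth barrier.
It is continuous as a map into $[0,+\infty]$ and $\beta$-differentiable where it is finite.
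In the G\^ateaux case, \eqref{bb} is still a barrier if $b$ is only upper semicontinuous and differentiable along every line.
The use of a function of this kind together with the Ekeland principle goes back to \cite{EkeLeb76}.

\begin{thm}[Smooth variational principle]\label{main}
Suppose that $X$ has a $\beta$-smooth barrier.
Let $f:X\to\R\cup\{+\infty\}$ be \lsc, $\epsilon>0$, $\la>0$, and
\[
f(x_0)<\inf_Xf+\epsilon.
\]
Then there exist $\bx\in X$ and $x^*\in X^*$ such that
\begin{enumerate}
\item $\|\bx-x_0\|<\la$ and $f(\bx)\le f(x_0)$;
\item $f(x)+(\epsilon/\la)\|x-\bx\|>f(\bx)$ for all $x\ne\bx$;
\item $-x^*\in\partial_\beta f(\bx)$ and $\|x^*\|\le\epsilon/\la$.
\end{enumerate}
If $X$ has a continuous $\beta$-differentiable bump, they can be chosen so that also
\begin{enumerate}\setcounter{enumi}{3}
\item there is a continuous, everywhere $\beta$-differentiable function $g:X\to[-\epsilon,\epsilon]$ such that $g'(\bx)=x^*$ and $f+g$ attains a strong minimum at $\bx$.
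\end{enumerate}
\end{thm}

The following construction is used in all our main proofs.
Given a $\beta$-smooth barrier $\phi$ and a number $r>0$, set
\[
r_k:=2^{-k}r,\qquad \phi_k(w):=\phi(w/r_k),\qquad P:=\prod_{k=1}^\infty r_k\B.
\]
For $u=(u_k)$ and $v=(v_k)$ in $P$, set
\[
d(u,v):=\sum_{k=1}^\infty2^{-k}\|u_k-v_k\|,\qquad
\sigma(u):=\sum_{k=1}^\infty u_k,\qquad
\Phi(u):=\sum_{k=1}^\infty\phi_k(u_k).
\]
The metric space $(P,d)$ is bounded and complete, and its convergence is coordinatewise.
The function $\Phi:P\to[0,+\infty]$ is \lsc, and $\Phi(0)=0$.
The map $\sigma:P\to r\B$ is uniformly continuous, because
$\|\sigma(u)-\sigma(v)\|\le2^nd(u,v)+2^{1-n}r$ for every $n\in\N$.

Minimizing $\Phi$ over the fibres of $\sigma$ gives the infimal convolution of the functions $\phi_k$.
The infimum need not be attained, and we work with a substitute.
We call $u\in P$ \emph{balanced} if $\Phi(u)<\infty$ and
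\begin{equation}\label{bal}
\Phi(v)+d(v,u)\ge\Phi(u)\quad\mbox{for all}\quad v\in P\mbox{ with }\sigma(v)=\sigma(u).
\end{equation}
For such a $u$ and $w\in X$, define
\[
\omega_k(w):=\phi_k(u_k+w)-\phi_k(u_k)+2^{-k}\|w\|,\qquad
\omega(w):=\inf_{k\in\N}\omega_k(w).
\]
These functions take values in $[-\Phi(u),+\infty]$.
If $\omega_k(w)<\infty$, then the sequence $v$ obtained from $u$ by adding $w$ to the $k$th coordinate lies in $P$, and
\begin{equation}\label{move}
\sigma(v)=\sigma(u)+w,\qquad \Phi(v)-\Phi(u)+d(v,u)=\omega_k(w).
\end{equation}

\begin{lem}\label{key}
If $u\in P$ is balanced, then there is an $x^*\in X^*$ such that
\begin{gather}\label{key1}
|\phi_k'(u_k;h)-\ip{x^*}{h}|\le2^{-k}\|h\|\quad\mbox{for all}\quad k\in\N,\ h\in X,\\
\label{key2}
\limsup_{t\downarrow0}\ \sup_{h\in S}\left(\frac{\omega(th)}{t}-\ip{x^*}{h}\right)\le0
\quad\mbox{for all}\quad S\in\beta.
\end{gather}
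\end{lem}

\begin{proof}
Put $\ell_k:=\phi_k'(u_k;\cdot)$.
Since the limit \eqref{dd} is two-sided, $\ell_k(ah)=a\ell_k(h)$ for all $a\in\R$.
Let $I\subset\N$ be finite, and let the vectors $h_k$ $(k\in I)$ have sum zero.
For small $|t|$, adding $th_k$ to $u_k$ for each $k\in I$ gives a point $v\in P$ with $\sigma(v)=\sigma(u)$.
Substitute it in \eqref{bal}, divide by $|t|$, and let $t\to0$ from either side.
This gives
\begin{equation}\label{fin}
\Bigl|\sum_{k\in I}\ell_k(h_k)\Bigr|\le\sum_{k\in I}2^{-k}\|h_k\|.
\end{equation}
In particular, $|\ell_j(h)-\ell_k(h)|\le(2^{-j}+2^{-k})\|h\|$.
Hence $\ell_k$ converges pointwise to a homogeneous function $\ell$, and $|\ell_k(h)-\ell(h)|\le2^{-k}\|h\|$.
Applying \eqref{fin} to $I=\{k,k+1,k+2\}$ and the vectors $h$, $h'$, $-h-h'$, and letting $k\to\infty$, we see that $\ell$ is linear.

The sets
\[
C_n:=\{h\in X\mid\phi_1(u_1+th)\le\phi_1(u_1)+nt\mbox{ for all }t\in[0,1/n]\}
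\]
are closed and cover $X$, and $\ell(h)\le n+\|h\|/2$ on $C_n$.
By the Baire theorem, $\ell$ is bounded above on some ball.
Thus $x^*:=\ell$ belongs to $X^*$ and satisfies \eqref{key1}.
Finally, since $\omega\le\omega_k$, the upper limit in \eqref{key2} is at most $2^{1-k}\sup_{h\in S}\|h\|$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) and (ii)
Set $L:=\epsilon/\la$ and $\epsilon_0:=f(x_0)-\inf_Xf<\epsilon$, and choose $r>0$ with $\epsilon_0/L+r<\la$.
Apply the Ekeland principle to
\[
F(y,v):=f(y+\sigma(v))+\Phi(v)
\]
on $X\times P$, with the metric $L\|y-y'\|+d(v,v')$ and the initial point $(x_0,0)$.
Let $(\bar y,u)$ be the resulting point, and set $\bx:=\bar y+\sigma(u)$.
Then
\[
f(\bx)+\Phi(u)+L\|\bar y-x_0\|\le f(x_0),
\]
which gives (i), and
\begin{equation}\label{ek}
f(y+\sigma(v))+\Phi(v)+L\|y-\bar y\|+d(v,u)\ge f(\bx)+\Phi(u)
\end{equation}
for all $(y,v)$, with equality only at $(\bar y,u)$.
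Taking $v=u$ gives (ii).

(iii)
Taking $y=\bar y$ and $\sigma(v)=\sigma(u)$ in \eqref{ek} shows that $u$ is balanced.
Let $x^*$ be given by Lemma~\ref{key}.
By \eqref{move} and \eqref{ek},
\begin{equation}\label{sub}
f(\bx+w+z)\ge f(\bx)-\omega(w)-L\|z\|\quad\mbox{for all}\quad w,z\in X.
\end{equation}
Together with \eqref{key2}, this gives $-x^*\in\partial_\beta f(\bx)$.
For $z=-w$, it gives $\omega(w)\ge-L\|w\|$.
By \eqref{key2} again, $\ip{x^*}{h}\ge-L\|h\|$ for all $h$, so $\|x^*\|\le L$.

(iv)
Carry out the above with the barrier \eqref{bb}.
Fix a $C^1$ function $\chi:\R\to[0,1]$ with $\chi(s)\le2s_+$ for all $s$ and $\chi(s)=1$ for $s\ge1$, and put $\chi(+\infty):=1$.

We first recall a standard substitute for a smooth norm; cf.\ \cite[Chapter~II]{DGZbook}.
The function $b_0:=\chi(\phi-1)$ is continuous and $\beta$-differentiable.
It equals $1$ outside $\B$ and vanishes on $a\B$ for some $a>0$.
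Set
\begin{equation}\label{nu}
\nu(w):=\sum_{n\in\mathbb Z}2^nb_0(2^{-n}w).
\end{equation}
Then $\|w\|\le\nu(w)\le2\|w\|/a$.
Near any nonzero point, all but finitely many terms are constant.
So $\nu$ is continuous on $X$ and $\beta$-differentiable on $X\setminus\{0\}$.

Next, let $q_k(w):=\phi_k(u_k+w)-\phi_k(u_k)-\ip{\phi_k'(u_k)}{w}$.
By \eqref{key1}, \eqref{sub}, (ii) and (iii), the function $\alpha(w):=f(\bx)-f(\bx+w)-\ip{x^*}{w}$ satisfies
\begin{equation}\label{al}
\alpha(w)\le2L\|w\|,\qquad \alpha(w)\le q_k(w)+2^{1-k}\|w\|\quad(k\in\N).
\end{equation}
With $c:=\max\{3,2L\}$, define $\psi(0):=0$ and
\[
\psi(w):=c\sum_{k=1}^\infty2^{-k}\,\nu(w)\,\chi\!\left(\frac{2^kq_k(w)}{\nu(w)}\right),\qquad w\ne0.
\]

We claim that $\psi$ is continuous and $\beta$-differentiable, with $\psi'(0)=0$.
Each factor $\chi(2^kq_k/\nu)$ is continuous and $\beta$-differentiable on $X\setminus\{0\}$, since it equals $1$ near every point where $q_k=+\infty$.
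Moreover, $q_k(w)=+\infty$ if $\|w\|>2r_k$.
Hence, near any nonzero point, all but finitely many of these factors equal $1$.
This proves the claim away from $0$.
Continuity at $0$ follows from $0\le\psi\le c\nu$.
For every $n\in\N$,
\[
0\le\psi(th)\le2c\sum_{k=1}^n(q_k(th))_++c\,2^{-n}\nu(th).
\]
The finite sum is $o(t)$ uniformly in $h\in S$ for each $S\in\beta$.
As $n$ is arbitrary, the claim follows.

We also have $\psi\ge\alpha$.
Indeed, let $w\ne0$.
Only finitely many $k$ satisfy $q_k(w)<2^{-k}\nu(w)$.
If there are none, then $\psi(w)=c\nu(w)\ge\alpha(w)$.
Otherwise, for the largest such $k$, \eqref{al} gives
\[
\alpha(w)\le3\cdot2^{-k}\nu(w)\le c\sum_{j>k}2^{-j}\nu(w)\le\psi(w).
\]

Thus $g_0(\bx+w):=\ip{x^*}{w}+\psi(w)+\nu(w)^2$ defines a continuous $\beta$-differentiable function with $g_0(\bx)=0$, $g_0'(\bx)=x^*$ and
\[
f(x)+g_0(x)\ge f(\bx)+\|x-\bx\|^2\quad\mbox{for all}\quad x\in X.
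\]
Choose $\epsilon_1\in(\epsilon_0,\epsilon)$ and a $C^1$ function $\tau:\R\to[-\epsilon,\epsilon]$ with $0\le\tau'\le1$ and $\tau(s)=s$ for $|s|\le\epsilon_1$.
The function $g:=\tau\circ g_0$ satisfies $g\ge\min\{g_0,\epsilon_1\}$.
Since $f\ge f(\bx)-\epsilon_0$, we get
\[
f(x)+g(x)\ge f(\bx)+g(\bx)+\min\{\|x-\bx\|^2,\epsilon_1-\epsilon_0\}\quad\mbox{for all}\quad x\in X,
\]
which proves (iv).
\end{proof}

\section{Differentiability of Convex and Lipschitz Functions}\label{S3}

We begin with convex functions.
A topological space is \emph{fragmentable} if it carries a metric for which every nonempty subset has nonempty relatively open subsets of arbitrarily small diameter.
We use two known facts about games.
In each game, two players alternately choose the terms of a decreasing sequence of nonempty sets.
\begin{itemize}
\item
Both players choose open sets.
If the second player can force the intersection to lie in a given set $D$, then $D$ is residual (Banach--Mazur--Oxtoby; see \cite[Theorem~8.33]{Kec95}).
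\item
The first player chooses arbitrary sets, and the second one chooses relatively open subsets of them.
If the second player can force the intersection to contain at most one point, then the space is fragmentable (Kenderov and Moors \cite{KenMoo99}).
\end{itemize}

A \emph{slice} of $A\subset X^*$ is a nonempty set of the form $\{y^*\in A\mid\ip{y^*}{e}>a\}$ with $e\in X$ and $a\in\R$.
The idea of slicing along a convergent sequence of directions comes from \cite{PPN90}.

\begin{lem}\label{game}
Suppose that $X$ has a $\beta$-smooth barrier.
Let two players choose nonempty bounded sets $A_1\supset B_1\supset A_2\supset B_2\supset\cdots$ in $X^*$, where the second player's move $B_n$ must be a slice of $A_n$.
The second player has a strategy such that, in every play, there is an $x^*\in X^*$ with
\begin{equation}\label{shrink}
\lim_{n\to\infty}\ \sup_{y^*\in B_n,\ h\in S}|\ip{y^*-x^*}{h}|=0\quad\mbox{for all}\quad S\in\beta.
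\end{equation}
\end{lem}

\begin{proof}
Take $r=1$ and $u^0:=0\in P$, and let $M$ bound the norms in $A_1$.
Given $A_n$, the function
\[
F_n(v):=\Phi(v)-\sup_{y^*\in A_n}\ip{y^*}{\sigma(v)}
\]
is \lsc\ on $P$ and bounded below by $-M$.
By the Ekeland principle, there is a $u^n\in P$ with
\[
F_n(u^n)+d(u^n,u^{n-1})\le F_n(u^{n-1}),\qquad F_n+d(\cdot,u^n)\ge F_n(u^n).
\]
The second player answers with the slice
\[
B_n:=\{y^*\in A_n\mid\Phi(u^n)-\ip{y^*}{\sigma(u^n)}<F_n(u^n)+2^{-n}\}.
\]
Since $A_{n+1}\subset B_n$, we have $F_{n+1}(u^n)\le F_n(u^n)+2^{-n}$, and so
\[
d(u^{n+1},u^n)\le F_n(u^n)-F_{n+1}(u^{n+1})+2^{-n}.
\]
Hence $u^n$ converges to some $u\in P$.
For $y^*\in B_n$ and $v\in P$,
\[
\Phi(v)-\ip{y^*}{\sigma(v)}+d(v,u^n)\ge F_n(u^n)\ge\Phi(u^n)-\ip{y^*}{\sigma(u^n)}-2^{-n}.
\]
The case $v=0$ shows that the numbers $\Phi(u^n)$ are bounded, so $\Phi(u)<\infty$.
It follows that, for all $y^*\in B_n$ and $v\in P$,
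\[
\ip{y^*}{\sigma(v)-\sigma(u)}\le\Phi(v)-\Phi(u)+d(v,u)+\gamma_n,
\]
where
\[
\gamma_n:=(\Phi(u)-\Phi(u^n))_++d(u^n,u)+M\|\sigma(u^n)-\sigma(u)\|+2^{-n}\to0.
\]
In particular, $u$ is balanced.
By \eqref{move}, $\ip{y^*}{w}\le\omega(w)+\gamma_n$ for all $y^*\in B_n$ and $w\in X$.
With $x^*$ from Lemma~\ref{key} and any $t>0$, this gives
\[
\sup_{y^*\in B_n,\ h\in S}\ip{y^*-x^*}{h}\le
\sup_{h\in S}\left(\frac{\omega(th)}t-\ip{x^*}{h}\right)+\frac{\gamma_n}t.
\]
Let $n\to\infty$ and then $t\downarrow0$.
Since $S$ is symmetric, \eqref{shrink} follows from \eqref{key2}.
\end{proof}

\begin{thm}\label{convex}
Suppose that $X$ has a $\beta$-smooth barrier. Then
\begin{enumerate}
\item every continuous convex function on an open convex set $U\subset X$ is $\beta$-differentiable on a residual subset of $U$; in particular, $X$ is weak Asplund;
\item the unit ball of $X^*$ with the weak$^*$ topology is fragmentable.
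\end{enumerate}
\end{thm}

\begin{proof}
(i)
Let $f$ be such a function and $\partial f$ its convex subdifferential.
We describe the answers $V_n$ to the first player's open sets $U_n\subset U$.
Shrinking $U_1$, we can assume that the norms in $\partial f(U_1)$ are bounded by some $M$.
Put $A_n:=\partial f(U_n)$, and let $B_n=\{y^*\in A_n\mid\ip{y^*}{e}>a\}$ be the answer prescribed by Lemma~\ref{game}.
Choose $y\in U_n$, $y^*\in\partial f(y)\cap B_n$ and $t>0$ with $y+te\in U_n$.
If $\|z\|$ is small and $z^*\in\partial f(y+te+z)$, then, by monotonicity,
\[
\ip{z^*}{e}\ge\ip{y^*}{e}-2M\|z\|/t>a.
\]
So there is an open ball $V_n\subset U_n$ centred at $y+te$ with $\partial f(V_n)\subset B_n$.
This choice ensures $A_{n+1}\subset B_n$.

Let $x\in\bigcap_nV_n$, $S\in\beta$ and $n\in\N$.
For all small $t\ne0$ and all $h\in S$, we have $x+th\in V_n$.
By convexity, $(f(x+th)-f(x))/t$ then lies between the values at $h$ of two elements of $B_n$.
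By \eqref{shrink}, $f$ is $\beta$-differentiable at $x$.

(ii)
Slices are relatively weak$^*$ open, and \eqref{shrink} gives $\bigcap_nB_n\subset\{x^*\}$.
\end{proof}

We turn to Lipschitz functions.
Their points of differentiability can form a meagre set even on the line, so a different argument is needed.

\begin{thm}\label{lip}
Suppose that $X$ has a $\beta$-smooth barrier.
Let $U\subset X$ be open, $f:U\to\R$ be locally Lipschitz, and $D$ be the set of points at which $f$ is $\beta$-differentiable.
If $f'(x_0;e_0)$ exists and $\epsilon>0$, then there is an $\bx\in D$ such that
\[
\|\bx-x_0\|<\epsilon,\qquad \ip{f'(\bx)}{e_0}>f'(x_0;e_0)-\epsilon.
\]
Consequently, $D$ is dense in $U$ and, for every segment $[y,z]\subset U$,
\[
f(z)-f(y)\le\sup_{x\in D}\ip{f'(x)}{z-y}.
\]
\end{thm}

The proof maximizes a perturbed directional derivative, following Preiss \cite{Pre90}.
The penalties in Step~1, the broken line in Step~3 and the next lemma are adapted from that paper and from Lindenstrauss, Preiss and Ti\v ser \cite{LPT10}.
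The new point is that directions are represented by elements of $P$.
Lemma~\ref{key} then supplies the derivative, although the perturbations added in the direction variable are not smooth.

\begin{lem}\label{oneD}
There is an absolute constant $C_0$ with the following property.
Let $T,\mu>0$, and let $g:\R\to\R$ be $4$-Lipschitz, vanish outside $(-T,T)$ and satisfy $|g(0)|\ge\mu T$.
Then $g$ is differentiable at a point $\xi$ such that $0<|\xi|\le(1-\mu/32)T$, $g'(\xi)\ge\mu/8$ and
\[
|g(\xi+t)-g(\xi)|\le C_0\sqrt{g'(\xi)}\,|t|\quad\mbox{for all}\quad t\in\R.
\]
\end{lem}

\begin{proof}
We have $I:=\int(g')_+=\frac12\int|g'|\ge\mu T$.
Let $E$ be the set of points $\xi$ with $0<|\xi|\le(1-\mu/32)T$ at which $g'(\xi)$ exists and is at least $\mu/8$.
Then
\[
\int_Eg'\ge I-2T\cdot\frac\mu8-4\cdot\frac{2\mu T}{32}\ge\frac I2>0.
\]
Let $g^*(\xi):=\sup_{t\ne0}|g(\xi+t)-g(\xi)|/|t|$.
This function is dominated by the uncentred Hardy--Littlewood maximal function of $g'$.
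The maximal operator is bounded on $L^2(\R)$, so, with an absolute constant $A$,
\[
\int(g^*)^2\le A\int(g')^2\le8AI\le16A\int_Eg'.
\]
Hence $g^*(\xi)^2\le16Ag'(\xi)$ for some $\xi\in E$, and we can take $C_0:=4\sqrt A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lip}]
Density follows from the first assertion with $e_0=0$.
The mean value inequality follows from it too, because $f'(x_0;z-y)$ exists and is at least $f(z)-f(y)$ at some $x_0\in[y,z]$.

To prove the first assertion, we decrease $\epsilon$, extend $f$ from a small ball around $x_0$, and rescale $f$ and $e_0$.
We can thus assume that $f$ is $1$-Lipschitz on $X$, $\|e_0\|\le1/2$ and $\epsilon\le1$.
Take $r:=\epsilon/2$ in the definition of $P$, and put $e(v):=e_0+\sigma(v)\in\B$.
Let $Z$ be the set of pairs $p=(x,v)\in X\times P$ such that $\Phi(v)<\infty$ and
\[
a(p):=f'(x;e(v))
\]
exists.
Then $|a|\le1$ on $Z$, and $p_0:=(x_0,0)\in Z$.
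Set
\[
K:=\frac3\epsilon,\qquad c:=\frac1{2(9+C_0^2)},\qquad \theta_i:=2^{-i},\qquad \de_i:=c\,4^{-i}\quad(i\in\N),
\]
so that $\sum_i\de_i\le\sum_i\de_i/\theta_i=c$.
Choose $\eta_i\in(0,\theta_i^2/16]$ such that $d(v,v')\le\eta_i$ implies $\|\sigma(v)-\sigma(v')\|\le\theta_i/4$.
\medskip

\underline{Step 1: a perturbed function attains its minimum on $Z$.}
For $p=(x,v)\in Z$, let
\[
H_1(p):=\Phi(v)-a(p)+K\|x-x_0\|\ge-1.
\]
Given $H_i$ and $p_{i-1}$, choose $p_i=(x_i,u^i)\in Z$ with
\[
H_i(p_i)\le H_i(p_{i-1}),\qquad H_i(p_i)\le\inf_ZH_i+\de_i\eta_i.
\]
Write $a_i:=a(p_i)$ and $e_i:=e(u^i)$.
Choose $t_i>0$ so small that the function
\[
D_i(x):=\sup_{0<|t|\le t_i}\left|\frac{f(x+te_i)-f(x)}t-a_i\right|
\]
satisfies $D_i(x_i)\le\theta_i$.
This function is \lsc\ and bounded by $2$.
Put $\Delta_i:=(D_i-\theta_i)_+$ and
\begin{gather*}
\rho_i(p):=\|x-x_i\|+d(v,u^i)+(a(p)-a_i)^2+\Delta_i(x),\\
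H_{i+1}:=H_i+\de_i\rho_i.
\end{gather*}
Since $\rho_i(p_i)=0$, the sequence $H_i(p_i)$ is nonincreasing.
For $j>i$,
\[
\inf_ZH_i+\de_i\rho_i(p_j)\le H_j(p_j)\le H_i(p_i)\le\inf_ZH_i+\de_i\eta_i,
\]
so $\rho_i(p_j)\le\eta_i$.
Therefore $x_j$, $u^j$ and $a_j$ converge to some $\bx$, $u$ and $\bar a$.
With $\bar e:=e(u)$, we have
\begin{equation}\label{close}
|\bar a-a_i|+\|\bar e-e_i\|\le\theta_i/2,\qquad D_i(\bx)\le2\theta_i\qquad(i\in\N).
\end{equation}
Thus $|f(\bx+t\bar e)-f(\bx)-t\bar a|\le3\theta_i|t|$ for $|t|\le t_i$, which shows that $f'(\bx;\bar e)=\bar a$.
Also $\Phi(u^j)\le H_j(p_j)+1\le H_1(p_0)+1$, so $\Phi(u)<\infty$ and $\bar p:=(\bx,u)\in Z$.

Let $H:=H_1+\sum_i\de_i\rho_i$, a finite function on $Z$.
Since $a(p_j)\to a(\bar p)$ and the other terms are \lsc, for every $i$ we have
$H_i(\bar p)\le\liminf_jH_i(p_j)\le\lim_jH_j(p_j)$.
Also $H_j(p_j)\le\inf_ZH+\de_j\eta_j$.
Hence $\bar p$ minimizes $H$ on $Z$.
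Moreover, $H_1(\bar p)\le H_1(p_0)$, which gives
\begin{equation}\label{loc}
\bar a\ge f'(x_0;e_0),\qquad \|\bx-x_0\|\le2/K<\epsilon.
\end{equation}

\underline{Step 2: the candidate for the derivative.}
Put
\begin{gather*}
\kappa:=1-2\sum_i\de_i(\bar a-a_i)\ge1-c,\\
W(x):=(K+1)\|x-\bx\|+\sum_i\de_i(\Delta_i(x)-\Delta_i(\bx)).
\end{gather*}
Let $p=(x,v)\in Z$ and $\alpha:=a(p)-\bar a$.
Expanding the squares in $H(p)\ge H(\bar p)$ and using the triangle inequality, we obtain
\[
\kappa\alpha-c\alpha^2\le\Phi(v)-\Phi(u)+d(v,u)+W(x).
\]
The case $x=\bx$, $\sigma(v)=\sigma(u)$ shows that $u$ is balanced.
Let $x^*$ be given by Lemma~\ref{key}.
By \eqref{move}, whenever $\alpha=f'(x;\bar e+w)-\bar a$ exists,
\begin{equation}\label{max}
\kappa\alpha-c\alpha^2\le\omega(w)+W(x).
\end{equation}
We will show that $f$ is $\beta$-differentiable at $\bx$ with derivative $y^*:=x^*/\kappa$.
Then $\|y^*\|\le1$ and $\ip{y^*}{e_0}\ge\ip{y^*}{\bar e}-r=\bar a-r$, so \eqref{loc} completes the proof.
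\medskip

\underline{Step 3: a competing point.}
Suppose the contrary.
Then there are $S\in\beta$, $\eta>0$, $h_n\in S$ and $\tau_n\downarrow0$ such that
\begin{equation}\label{bad}
|f(\bx+\tau_nh_n)-f(\bx)-\tau_n\ip{y^*}{h_n}|\ge2\eta\tau_n.
\end{equation}
Let $C:=\sup_{h\in S}(\|h\|+|\ip{y^*}{h}|)$, fix $s\in(0,1/C]$, and put $\mu:=\eta s$.
The objects introduced below depend on $n$, and $o(1)$ refers to $n\to\infty$ with $s$ fixed.
Put $T:=\tau_n/s$ and
\begin{gather*}
\gamma(t):=\bx+t\bar e+(T-|t|)_+\,sh_n,\\
G(t):=f(\gamma(t))-f(\bx)-t\bar a-(T-|t|)_+\ip{y^*}{sh_n}.
\end{gather*}
The function $G$ is $3$-Lipschitz, and $|G(0)|\ge2\mu T$ by \eqref{bad}.
Since $f'(\bx;\bar e)=\bar a$, there is a $\zeta=o(1)$ such that
\begin{equation}\label{zeta}
|G(t)|\le\zeta|t|\quad\mbox{if}\quad T\le|t|\le2\sqrt T.
\end{equation}
Take $n$ so large that $T\le1$ and $\zeta\le\min\{1,\mu\}$.
Let $l$ be the affine function which agrees with $G$ at $\pm T$.
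Then $|l'|\le\zeta$, and $|l|\le\zeta T$ on $[-T,T]$.
Lemma~\ref{oneD} applies to the function $g$ equal to $G-l$ on $[-T,T]$ and to $0$ elsewhere.
Let $\xi$ be the point it provides, and set
\[
m:=g'(\xi)\in[\mu/8,4],\qquad x:=\gamma(\xi),\qquad w:=-(\operatorname{sign}\xi)\,sh_n\in sS.
\]
Then $\|x-\bx\|\le T$.
For small $|t|$, we have $\gamma(\xi+t)=x+t(\bar e+w)$.
So $f'(x;\bar e+w)$ exists, and
\begin{equation}\label{gain}
\alpha:=f'(x;\bar e+w)-\bar a=m+\ip{y^*}{w}+l'.
\end{equation}

\underline{Step 4: an estimate of $W(x)$.}
Let $|t|\le\sqrt T$.
The definitions of $\gamma$ and $G$ give
\[
\bigl|f(x+t\bar e)-f(x)-t\bar a-(G(\xi+t)-G(\xi))\bigr|\le Cs|t|.
\]
If $|\xi+t|\le T$, then the increment of $G-g$ from $\xi$ to $\xi+t$ equals $l't$.
Otherwise $|t|\ge\mu T/32$ and, by \eqref{zeta}, the absolute value of this increment is at most
$\zeta(|\xi+t|+T)\le\zeta(1+64/\mu)|t|$.
Using the bound on the increments of $g$ from Lemma~\ref{oneD}, we get in both cases
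\[
|f(x+t\bar e)-f(x)-t\bar a|\le Q|t|,\qquad Q:=C_0\sqrt m+Cs+\zeta(1+64/\mu).
\]
By \eqref{close}, the quantity under the supremum in $D_i(x)$ is therefore at most $Q+\theta_i/2$ when $|t|\le\sqrt T$.
When $\sqrt T<|t|\le t_i$, it is at most $D_i(\bx)+2\sqrt T$, because $\|x-\bx\|\le T$.
Hence, for every $i$,
\[
\Delta_i(x)-\Delta_i(\bx)\le(Q-\theta_i/2)_++2\sqrt T\le\frac{Q^2}{2\theta_i}+2\sqrt T.
\]
Summing with the weights $\de_i$, we obtain
\begin{equation}\label{W}
W(x)\le cQ^2/2+o(1)\le c(C_0^2m+C^2s^2)+o(1).
\end{equation}

\underline{Step 5: the contradiction.}
By \eqref{gain} and the bound $m\le4$,
\[
\kappa\alpha\ge(1-c)m+\ip{x^*}{w}+o(1),\qquad \alpha^2\le8m+2C^2s^2+o(1).
\]
Substituting these estimates and \eqref{W} in \eqref{max} gives
\[
(1-9c-cC_0^2)\,m\le\omega(w)-\ip{x^*}{w}+3cC^2s^2+o(1).
\]
The left-hand side equals $m/2\ge\eta s/16$, and $w\in sS$.
Letting $n\to\infty$ and dividing by $s$, we arrive at
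\[
\frac\eta{16}\le\sup_{h\in S}\left(\frac{\omega(sh)}s-\ip{x^*}{h}\right)+3cC^2s.
\]
This holds for every $s\in(0,1/C]$, which contradicts \eqref{key2}.
\end{proof}

\section{Comments and Corollaries}\label{S4}

We first record the answer to the question about gauge-type functions.
Its Fr\'echet case is essentially in \cite{FHV96}.

\begin{cor}\label{char}
The following conditions are equivalent:
\begin{enumerate}
\item $X$ has a continuous $\beta$-differentiable bump;
\item there is a gauge-type function $\rho:X\times X\to[0,\infty)$ which is $\beta$-differentiable in the first variable;
\item for every proper \lsc\ function $f$ on $X$ which is bounded below, there is a continuous $\beta$-differentiable $g:X\to\R$ such that $f+g$ attains its minimum.
\end{enumerate}
\end{cor}

\begin{proof}
If (i) holds, then (iii) follows from Theorem~\ref{main}, and (ii) holds with $\rho(x,y):=\nu(x-y)^2$, where $\nu$ is given by \eqref{nu}.

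Each of (ii) and (iii) provides a continuous $\beta$-differentiable function $g$, a point $\bx$ and an $a>0$ such that $g\ge g(\bx)+a$ outside a bounded set.
In the first case take $g:=\rho(\cdot,0)$ and $\bx:=0$; in the second, apply (iii) to $f(x):=e^{-\|x\|}$.
Then $1-\chi((g-g(\bx))/a)$ is the required bump, with $\chi$ as in the proof of Theorem~\ref{main}.
\end{proof}

\begin{rem}\label{R1}
1. Theorem~\ref{main} bounds the derivative of the perturbation only at the minimizer, which is what subdifferential calculus needs.
We do not claim the global bound of Theorem~\ref{DGZ}.
By the preceding proof, that bound amounts to the existence of a Lipschitz smooth bump, and we neither use nor construct one.

2. Theorem~3 of \cite{KPS16} is stated also for finitely many nonzero weights, in which case a smooth gauge-type function would give a smooth perturbation at once.
However, part (iv) of that theorem fails in this case for general gauge-type functions.
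With one nonzero weight, it implies \cite[Corollary~5]{KPS16} that some $\bx$ minimizes $f+\de_0\rho(\cdot,\bx)$.
For $X=\R$, $f(x)=e^x$ and $\rho(x,y)=(x-y)^2$, this would force $f'(\bx)=0$.
The reason is that a point outside the $m$th of the nested sets in that proof is only known to violate the $m$th defining inequality when $m$ is the first such index.
This suffices for infinitely many nonzero weights, so that case is unaffected.

3. Step~1 of the proof of Theorem~\ref{lip} is a Borwein--Preiss iteration with a different function $\rho_i$ at each step, in the spirit of \cite[Remark~4.4]{KPS16}.
The space $Z$ need not be complete.
As in \cite{LPT10}, the extra terms in $\rho_i$ keep the limit inside $Z$.
\end{rem}

A G\^ateaux differentiable function can be discontinuous, so one may ask whether any continuity is needed in our theorems.
The next statement shows that differentiability alone says nothing about the space.

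We use the extension theorem of Aversa, Laczkovich and Preiss \cite{ALP85} in the form given in \cite[Theorem~1.1]{KocKol17}.
Let $Y\subset\R^n$ be closed, and let $b:Y\to\R$ have at each $y\in Y$ a derivative $\Lambda(y)$ relative to $Y$, where $\Lambda$ is of the first Baire class.
Then $b$ has a differentiable extension to $\R^n$ which is $C^\infty$ outside $Y$ and whose derivative equals $\Lambda$ on $Y$.

\begin{prop}\label{sharp}
Every Banach space has a G\^ateaux differentiable, possibly discontinuous, bump.
\end{prop}

\begin{proof}
Fix a Hamel basis of $X$.
For a finite subset $G$ of it, let $E_G$ be the span of $G$, $\pi_G$ be a bounded projection of $X$ onto $E_G$, and
\[
Y_G:=\bigcup_{F\subsetneq G}E_F,\qquad \Omega_G:=E_G\setminus Y_G.
\]
The sets $\Omega_G$ partition $X$.
By induction on the size of $G$, we define $b:X\to\R$ and $J:X\to X^*$ on $\Omega_G$ so that
\begin{itemize}
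\item $b|_{E_G}$ is differentiable, with derivative $J(x)|_{E_G}$ at each $x\in E_G$;
\item on $E_G$, both $b$ and $J$ vanish outside a compact subset of the open unit ball;
\item $J$ is continuous on $\Omega_G$.
\end{itemize}
Start with $b(0):=1$ and $J(0):=0$.

Let $G\ne\emptyset$, so that $b$ and $J$ are already defined on $Y_G$.
As $Y_G$ is a finite union of closed sets $E_F$, the functional $\Lambda(x):=J(x)|_{E_G}$ is a derivative of $b$ at $x$ relative to $Y_G$.
The map $\Lambda$ is continuous on each of the finitely many $F_\sigma$ sets $\Omega_F$ which cover $Y_G$, so it is of the first Baire class.
Extend $b$ to $E_G$ by the theorem quoted above.

On $Y_G$, both $b$ and $J$ vanish outside a compact subset $K$ of the open unit ball.
Multiply the extension by a $C^\infty$ function on $E_G$ which equals $1$ near $K$ and has compact support in that ball.
This changes neither the values nor the derivatives on $Y_G$, and it defines $b$ on $\Omega_G$.
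For $x\in\Omega_G$, set $J(x):=(b|_{E_G})'(x)\circ\pi_G$.
The three conditions hold, and the induction is complete.

Any two vectors $x$ and $h$ lie in a common $E_G$, so $b'(x;h)=\ip{J(x)}{h}$.
Also $b(0)=1$, and $b$ vanishes outside $\B$.
\end{proof}

For this bump, \eqref{bb} has all the properties of a G\^ateaux smooth barrier except possibly lower semicontinuity.
On $\ell_1(\Gamma)$ with $\Gamma$ uncountable, the norm is nowhere G\^ateaux differentiable, and $e^{-\|\cdot\|}$ has no Dini--Hadamard subgradient at any point.
So lower semicontinuity of the barrier cannot be dropped from any of Theorems~\ref{main}, \ref{convex} and \ref{lip}.

\section{``Smooth'' Regularity Criteria}\label{S5}

We finish with dual conditions of the kind proposed in \cite[Section~4]{KPS16}.
They are well known in spaces with a Lipschitz smooth bump; cf.\ \cite{BorZhu05,Iof00}.
In this section, $\beta$ is the G\^ateaux bornology.
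Thus $\partial_\beta$ is the Dini--Hadamard subdifferential, and the \emph{normals} to a closed set are the subgradients of its indicator function.

\begin{prop}[Fuzzy sum rule]\label{sum}
Suppose that $X$ has a $\beta$-smooth barrier, $f_1:X\to\R\cup\{+\infty\}$ is \lsc, $f_2:X\to\R$ is $L$-Lipschitz, and $f_1+f_2$ attains a finite minimum at $x_0$.
Then, for every $\epsilon>0$, there are $x_j\in X$ and $y_j^*\in\partial_\beta f_j(x_j)$ $(j=1,2)$ such that
\[
\|x_j-x_0\|<\epsilon,\qquad |f_j(x_j)-f_j(x_0)|<\epsilon,\qquad \|y_1^*+y_2^*\|\le\epsilon.
\]
\end{prop}

\begin{proof}
On $X\times P\times P$, take the sum of the metrics $\epsilon\|y-y'\|$, $d$ and $d$.
The function
\[
F(y,v,v'):=f_1(y+\sigma(v))+f_2(y+\sigma(v'))+\Phi(v)+\Phi(v')
\]
is bounded below by $F(x_0,0,0)-2Lr$.
The Ekeland principle, started at $(x_0,0,0)$, gives a point $(\bar y,u^1,u^2)$ with $\|\bar y-x_0\|\le2Lr/\epsilon$.
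The points $x_j:=\bar y+\sigma(u^j)$ satisfy $f_1(x_1)+f_2(x_2)\le f_1(x_0)+f_2(x_0)$.
As $f_1$ is \lsc\ and $f_2$ is continuous, the first two estimates hold when $r$ is small.

Both $u^1$ and $u^2$ are balanced.
Let $\omega^j$ and $x_j^*$ correspond to $u^j$ as in Lemma~\ref{key}.
Adding $w$ to a coordinate of $u^1$ and $z$ to $\bar y$ gives the case $j=1$ of
\[
f_j(x_j+w+z)\ge f_j(x_j)-\omega^j(w)-(L+\epsilon)\|z\|.
\]
Adding $w$ to a coordinate of $u^2$ and using the Lipschitz property of $f_2$ gives the case $j=2$.
By \eqref{key2}, $y_j^*:=-x_j^*\in\partial_\beta f_j(x_j)$.
Finally, adding $w$ to a coordinate of each $u^j$ and $-w$ to $\bar y$ gives $\omega^1(w)+\omega^2(w)+\epsilon\|w\|\ge0$.
By \eqref{key2} again, $\|x_1^*+x_2^*\|\le\epsilon$.
\end{proof}

The usual arguments (cf.\ \cite{Iof00}) now give the regularity criteria.
The distance to the empty set is $+\infty$.

\begin{cor}
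Suppose that the Banach spaces $X$ and $Y$ have G\^ateaux smooth barriers, and let $\mu>0$.
\begin{enumerate}
\item
Let $f:X\to\R\cup\{+\infty\}$ be \lsc.
If $\|x^*\|\ge\mu$ whenever $f(x)>0$ and $x^*\in\partial_\beta f(x)$, then
\[
\mu\operatorname{dist}(x,\{f\le0\})\le f(x)_+\quad\mbox{for all}\quad x\in X.
\]
\item
Let $F:X\rightrightarrows Y$ have closed graph.
If $\|x^*\|\ge\mu\|y^*\|$ for every normal $(x^*,y^*)$ to $\gph F$, then
\[
\mu\operatorname{dist}(x,F^{-1}(y))\le\operatorname{dist}(y,F(x))\quad\mbox{for all}\quad(x,y)\in X\times Y.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(i)
If the inequality fails at $x_0$, choose $\epsilon>f(x_0)$ and $0<\la<\operatorname{dist}(x_0,\{f\le0\})$ with $\epsilon/\la<\mu$.
Theorem~\ref{main}, applied to $f_+$, gives a point $\bx$ with $f(\bx)>0$ at which $f_+$ has a subgradient of norm less than $\mu$.
Since $f_+=f$ near $\bx$, this is a contradiction.

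(ii)
If the inequality fails, there are $(x_0,y_0)\in\gph F$, $v\in Y$ and $\kappa\in(0,\mu)$ with $\|y_0-v\|<\kappa\operatorname{dist}(x_0,F^{-1}(v))$.
Choose $\de>0$ with $\kappa+\de<\mu(1-2\de)$.
By the Ekeland principle, there is a point $(\hat x,\hat y)\in\gph F$ with $\kappa\|\hat x-x_0\|\le\|y_0-v\|$ which minimizes on $\gph F$ the convex Lipschitz function
\[
f_2(x,y):=\|y-v\|+\kappa\|x-\hat x\|+\de\|y-\hat y\|.
\]
The bound on $\|\hat x-x_0\|$ forces $\hat y\ne v$.
So all subgradients $(x^*,y^*)$ of $f_2$ near $(\hat x,\hat y)$ satisfy $\|x^*\|\le\kappa$ and $\|y^*\|\ge1-\de$.
The sum of the two barriers is a barrier on $X\times Y$ with the maximum norm.
Proposition~\ref{sum} now gives a normal $(x^*,y^*)$ to $\gph F$ with $\|x^*\|\le\kappa+\de$ and $\|y^*\|\ge1-2\de$, contrary to the hypothesis.
\end{proof}

\end{document}
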